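# Tight Bounds on the Number of Preference Updates in Strongly Convex Interactive Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the interactive gradient descent of Ong and Cortés, a robot descends a weighted sum of convex objectives, and a human refreshes the weights with the gradient of her cost. We determine how few updates are possible in the worst case, when the cost is convex, the weights are positive, and the composite cost is strongly convex. Our lower bounds use planar examples and cover every policy that holds one of the human's answers between updates, even if it knows her cost. We first show that the Ong–Cortés trigger is optimal, up to a constant factor, among policies that satisfy its dissipation inequality. Reaching relative accuracy $\varepsilon$ takes $\Theta(\kappa\ln(1/\varepsilon))$ updates, where $\kappa$ is the condition number formed from the trigger's own constants. We then assume that the cost has a Lipschitz gradient in outcome space, with condition number $K$. The optimal counts become $\Theta(K^{2/3}\ln(1/\varepsilon))$ for the dissipation inequality, $\Theta(K^{1/2}\ln(1/\varepsilon))$ for pointwise exponential decay, and $\Theta(K^{1/3})$ for never exceeding the initial cost. The policies attaining these last three bounds use knowledge of the cost.**

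## I. Introduction

A robot that pursues several objectives may need a person to tell it how to trade them off. Her attention is limited, so the robot has to act on each answer for as long as it can. Ong and Cortés [1] propose an event-triggered design for this setting. The robot treats the latest answer as a vector of weights, follows the gradient flow of the weighted objectives, and asks again when it can no longer certify that her cost is decreasing fast enough.

The certificate rests on a worst-case Lipschitz constant, so one may suspect that most of these queries are unnecessary. The robot could learn the human's preferences, or ask about the outcome it is heading to. The human could also watch and interrupt only when needed. We ask how much any such refinement can save.

*Literature review.* The trigger in [1] is a relative-error rule in the spirit of [2], and [3] extends it to richer models of human limitations. These works give sufficient conditions for convergence and lower bounds on interexecution times. The question of how little attention a control task needs goes back to [4]. Limits on event triggering for linear systems with delays or disturbances appear in [5], [6].

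A second body of work concerns the complexity of convex optimization. The classical square-root lower bound in the condition number [7] relies on an unknown function of many variables. With linear objectives, choosing query times amounts to choosing stepsizes for gradient descent. Predetermined stepsizes attain the exponent $\log_{1+\sqrt2}2\approx0.7864$ [8] and no better [9], while adaptive ones attain $40/51$ [10]. These results concern the final iterate. Their lower bounds do not apply to a policy that knows the function, whereas ours do.

Our upper bounds adapt two known ideas: the implicit step of the proximal point method, along which gradient norms decrease [11], and a step length determined implicitly by the step itself [12].

*Statement of Contributions.* We consider three guarantees provided by [1]: a dissipation inequality, pointwise exponential decay, and invariance of the initial sublevel set. Under the assumptions of Section II, for large condition numbers and $\varepsilon\le1/16$, we find the following worst-case orders for the least number of updates.

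| Constants | Guarantee | Updates | Lower-bound example |
|---|---|---|---|
| those of [1] | dissipation | $\kappa\ln(1/\varepsilon)$ | planar, 4 objectives |
| smooth cost | dissipation | $K^{2/3}\ln(1/\varepsilon)$ | planar, 2 objectives |
| smooth cost | exponential decay | $K^{1/2}\ln(1/\varepsilon)$ | planar, 2 objectives |
| smooth cost | invariance | $K^{1/3}$ | planar, 2 objectives |

The first row is attained by the trigger of [1] itself. The others are attained by policies that know the cost. Without any guarantee on the transient, such a policy needs just one update. The table therefore measures the price of the guarantees, apart from the price of learning the preferences.

*Notation.* We use $\|\cdot\|$ for the Euclidean and spectral norms and $J_f$ for the Jacobian of $f$. Gradients are columns. We fix the design parameter $\sigma\in(0,1)$ of [1] and set $\theta=(1-\sigma)/(1+\sigma)^2$. Unless stated otherwise, the constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$, and the meaning of "sufficiently large," depend only on $\sigma$.

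## II. Problem statement

An *instance* consists of objectives $f:\mathbb R^n\to\mathbb R^m$, a cost $c:\mathbb R^m\to\mathbb R$, and an initial state $x_0$. Each $f_i$ is strictly convex and $C^2$, and $c$ is convex and $C^1$. The composition $F=c\circ f$ is $\gamma$-strongly convex, with minimizer $x^*\ne x_0$. Define
$$V=F-F(x^*),\quad V_0=V(x_0),\quad \mathcal S_0=\{V\le V_0\},\quad w(x)=\nabla c(f(x)).$$
On the compact convex set $\mathcal S_0$, we assume that the human's answer $w$ has positive entries and is $L_c$-Lipschitz. Let
$$J_{\max}=\max_{\mathcal S_0}\|J_f\|,\qquad \kappa=L_cJ_{\max}/\gamma.$$
In all our examples, $c$ and the $f_i$ are also strictly convex and bounded below, as [1] requires.

A *hold policy* consists of update times $0=t_0<t_1<\cdots$ and points $z_k\in\mathcal S_0$. It generates the trajectory
$$\dot x=-J_f(x)^Tw(z_k),\qquad t_k\le t<t_{k+1}.\tag{1}$$
The last interval may be infinite. The times and points may depend on the instance in any way. Triggers correspond to $z_k=x(t_k)$, and delayed answers correspond to taking for $z_k$ an earlier state.

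Let $T_\varepsilon$ be the first time at which $V\le\varepsilon V_0$. Let $N(\varepsilon)$ be the number of update times before $T_\varepsilon$, with $N(\varepsilon)=\infty$ if this accuracy is never reached. We seek the least $N(\varepsilon)$ compatible with one of the following guarantees, imposed between updates until $T_\varepsilon$:
$$\text{(G1)}\ \ \dot V\le-\theta\|\nabla F\|^2,\qquad \text{(G2)}\ \ \dot V\le-2\theta\gamma V,\qquad \text{(G3)}\ \ V\le V_0.$$
Here (G1) is inequality (6) of [1], (G2) gives the exponential estimate (8) of [1], and (G3) keeps the robot where the constants are valid. Each implies the next, because $\|\nabla F\|^2\ge2\gamma V$.

By the Cauchy–Schwarz inequality, (G1) requires
$$\theta\|\nabla F(x)\|\le\|\dot x\|.\tag{2}$$
Conversely, the relative-error bound
$$\|\nabla F(x)+\dot x\|\le\sigma\|\dot x\|\tag{3}$$
gives $\dot V\le-(1-\sigma)\|\dot x\|^2$ and $\|\nabla F\|\le(1+\sigma)\|\dot x\|$, and hence (G1).

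For $z\in\mathcal S_0$, define
$$F_z(x)=F(z)+w(z)^T(f(x)-f(z)).$$
This function is strictly convex, satisfies $F_z\le F$, and has the same value and gradient as $F$ at $z$. The dynamics (1) is the gradient flow of $F_{z_k}$. In particular, holding $w(x^*)$ forever makes the robot converge to $x^*$.

We use the following standard property of convex gradient flows, cf. [13].

**Lemma 2.1: (Motion Between Updates):** Let $\dot x=-\nabla F_z(x)$ on $[0,\tau]$. Then $\|\dot x\|$ is nonincreasing and, for every $q\in\mathbb R^n$,
$$\tau\big(F_z(q)-F_z(x(\tau))\big)\ge\tfrac{\tau^2}2\|\dot x(\tau)\|^2+\tfrac12\|x(\tau)-q\|^2-\tfrac12\|x(0)-q\|^2.\tag{4}$$
In particular, $\tau\|\dot x(\tau)\|\le\|x(\tau)-x(0)\|$.

*Proof:* We have $\frac d{dt}\|\dot x\|^2=-2\dot x^T\nabla^2F_z\,\dot x\le0$. By convexity,
$$\tfrac d{dt}\tfrac12\|x-q\|^2\le F_z(q)-F_z(x(t))\le F_z(q)-F_z(x(\tau))-(\tau-t)\|\dot x(\tau)\|^2.$$
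Integrating gives (4). The last claim is the case $q=x(\tau)$. ∎

## III. Optimality of the Relative-Error Trigger

The trigger of [1] takes $z_k=x(t_k)$ and updates at the first time when
$$L_c\|J_f(x)\|\,\|x-z_k\|=\sigma\|\dot x\|.\tag{5}$$
The interexecution bound in [1] deteriorates as the Hessians of the objectives grow. We first observe that the number of updates does not.

**Proposition 3.1: (Updates Used by the Trigger):** On every instance, the trigger (5) satisfies (G1) and
$$N(\varepsilon)\le\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(1+2\sigma\theta/\kappa)}\Big\rceil.$$

*Proof:* As in [1], the trigger enforces (3) while $x\in\mathcal S_0$. Thus $V$ decreases, the state stays in $\mathcal S_0$, and (G1) holds. Let $v$ be the speed just before $t_{k+1}$. Since the speed is nonincreasing, (5) gives
$$V(z_k)-V(z_{k+1})\ge(1-\sigma)v\|z_{k+1}-z_k\|\ge\frac{\sigma(1-\sigma)v^2}{L_cJ_{\max}}.$$
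Also $(1+\sigma)^2v^2\ge\|\nabla F(z_{k+1})\|^2\ge2\gamma V(z_{k+1})$. Hence $V(z_k)\ge(1+2\sigma\theta/\kappa)V(z_{k+1})$, which gives the count. If updates cease, (G2) ensures that the accuracy is still reached. ∎

The next result shows that no additional information improves this order. The example confines the robot to a thin valley. Along the valley, the human's answer rotates quickly, so any held answer soon misrepresents the slope across it.

**Proposition 3.2: (Matching Lower Bound):** For every sufficiently large $\bar\kappa$ and every $\varepsilon\in(0,1/16]$, there is an instance with $n=2$, $m=4$ and $\kappa\le\bar\kappa$ on which every hold policy satisfying (G1) has $N(\varepsilon)\gtrsim\bar\kappa\ln(1/\varepsilon)$.

*Proof:* Put $M=45/\theta$, $\omega=\bar\kappa/(12M)$ and $r=\sqrt\varepsilon/3$, and assume $\omega\ge2M$. The valley width $a>0$ is chosen last and sufficiently small. In this proof, constants in $O(\cdot)$ may depend on $M,\omega,r$, but not on $a$ or the policy.

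*The instance.* Define
$$\phi(x_1)=\tfrac\omega2\ln(x_1^2+r^2),\quad \rho(x_2)=Ma\big(2+\tanh\tfrac{x_2}a\big),\quad S=\operatorname{sech}^2\tfrac{x_2}a.$$
Let $p=(p_0,p_1,\zeta):\mathbb R^2\to\mathbb R\times\mathbb R\times\mathbb R^2$ be given by
$$p_0=\tfrac12\|x\|^2+4Ma\ln\cosh\tfrac{x_2}a,\qquad p_1=x_1,\qquad \zeta=\rho\,(\cos\phi,\sin\phi).$$
Let $\psi(s)=\max_{0\le b\le1/4}(bs-b^2/2)$, so that $\psi'(s)$ is $s$ clipped to $[0,1/4]$. Let $\nu(\zeta)=\|\zeta\|$ if $\|\zeta\|\ge a$, and $\nu(\zeta)=(\|\zeta\|^2+a^2)/(2a)$ otherwise. The function
$$\tilde c(p)=p_0+\psi(p_1+\nu(\zeta))+a\|p\|^2$$
is $C^1$ and strongly convex on $\mathbb R^4$. Take a matrix $H\in\{\pm1\}^{4\times4}$ whose first column is all ones and with $H^TH=4I$. Set
$$f=Hp,\qquad c(y)=\tilde c(H^{-1}y),\qquad x_0=(1/5,0).$$

*Convexity.* Each objective has the form $f_i=p_0\pm x_1+\sqrt2\rho\cos(\phi-\text{const})$. Uniformly on $\mathbb R^2$,
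$$\partial_{11}f_i=1+O(a),\qquad \partial_{12}f_i=O(S),\qquad \partial_{22}f_i\ge1+(4-2\sqrt2)MS/a.$$
Since $S^2\le S$, we get $\nabla^2f_i\succeq I/2$ for small $a$.

Next, $F=p_0+\psi(x_1+\rho)+a(p_0^2+x_1^2+\rho^2)$. For each $b\in[0,1/4]$, the function $4Ma\ln\cosh(x_2/a)+b\rho+a\rho^2$ has second derivative at least $(7/2-12Ma^2)MS/a\ge0$. The term $p_0^2$ is also convex. Therefore $F-\|x\|^2/2$ is a maximum of convex functions, and we may take $\gamma=1$. Moreover, $V_0=1/25+O(a)$ and $V\ge\|x\|^2/2-O(a)$. In particular, $\mathcal S_0$ lies in the unit ball.

*Constants.* Write $b(x)=\psi'(x_1+\rho)$. Then $w=H\nabla\tilde c(p)/4$, where
$$\nabla\tilde c(p(x))=(1,\,b,\,b\cos\phi,\,b\sin\phi)+2a\,p(x).$$
As $0\le b\le1/4$, the entries of $w$ are positive on $\mathcal S_0$. The function $b$ is $(1+M)$-Lipschitz, and
$$b|\phi'|\le(|x_1|+3Ma)|\phi'|\le\omega+O(a).$$
Thus, on $\mathcal S_0$, the map $\nabla\tilde c\circ p$ is $2\omega$-Lipschitz, and we may take $L_c=\omega$. There, $\|J_p\|\le6M$ as well, so $J_{\max}\le12M$. This gives $\kappa\le\bar\kappa$.

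*Dynamics.* A trajectory satisfying (G1) stays in $\mathcal S_0$. Let $b_k,\phi_k$ be the values of $b,\phi$ at $z_k$. Then (1) reads
$$\dot x_1=-x_1-b_k+O(a),$$
$$\dot x_2=-x_2-4M\tanh\tfrac{x_2}a-MSb_k\cos(\phi-\phi_k)+O(a).$$
Hence the strip $|x_2|\le a$ is invariant, and $S>2/5$ on it. Comparing with $\partial_2F$ gives
$$\partial_2F+\dot x_2=MS\big(b(x)-b_k\cos(\phi-\phi_k)\big)+O(a).\tag{6}$$
At time $T_\varepsilon$, we have $x_1^2\le2\varepsilon/25+O(a)<r^2$. Before then, $x_1$ therefore decreases monotonically from $1/5$ to $r$. During this passage, $\phi$ falls by at least
$$\tfrac\omega2\ln\tfrac9{50\varepsilon}\ge\tfrac\omega6\ln\tfrac1\varepsilon.$$

*Counting.* Suppose that, during the passage, one answer is held from a time $t'$ while $\phi$ falls by $4\pi$. Choose $t>t'$ at which the fall lies in $[2\pi,4\pi)$ and $\cos(\phi-\phi_k)=-1$. Since $x_1(t)\ge r$ and $e^{8\pi/\omega}\le2$, we have $x_1(t')\le2x_1(t)$.

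On $[t',t]$, the coordinate $x_1$ moves by at least $2\pi/\max|\phi'|\ge2a$, whereas $x_2$ moves by at most $2a$. Lemma 2.1 now gives
$$0<\|\dot x(t)\|\le2\max_{[t',t]}|\dot x_1|\le5(x_1(t)+b_k).$$
On the other hand, $b(x(t))\ge x_1(t)$, so (6) yields
$$\partial_2F+\dot x_2\ge\tfrac M3(x_1(t)+b_k)\ge\tfrac3\theta\|\dot x(t)\|.$$
Thus $\|\nabla F\|\ge2\|\dot x\|/\theta$, contradicting (2). Each answer therefore covers a fall of less than $4\pi$, and $N(\varepsilon)\ge\omega\ln(1/\varepsilon)/(24\pi)$. ∎

This example uses the fact that $L_c$ controls $\nabla c$ only along attainable outcomes. Elsewhere, its cost has large curvature, and its objectives have large Hessians. We next consider what happens without these features.

## IV. Lower Bounds when the Cost is Smooth

For $K\ge1$, call an instance *$K$-smooth* if $\nabla c$ is $L$-Lipschitz on $\mathbb R^m$ with $LJ_{\max}^2/\gamma\le K$. One can then take $L_c=LJ_{\max}$, so Proposition 3.1 gives $O(K\ln(1/\varepsilon))$ updates.

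**Proposition 4.1: (Three Lower Bounds):** Let $K$ be sufficiently large and $\varepsilon\in(0,1/16]$. For each guarantee, there is a $K$-smooth instance with $n=m=2$ and $c(y)=\|y\|^2/2$ on which every hold policy satisfying that guarantee has
$$N(\varepsilon)\gtrsim\begin{cases}K^{2/3}\ln(1/\varepsilon)&\text{for (G1)},\\ K^{1/2}\ln(1/\varepsilon)&\text{for (G2)},\\ K^{1/3}&\text{for (G3)}.\end{cases}\tag{7}$$

The idea is to give both objectives the same ripple, small enough to preserve convexity. A constant weight vector cannot cancel it. The robot therefore oscillates in the direction to which the human is most sensitive.

Fix a smooth function $\chi$ supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$. Let $\mathcal D$ be the set of numbers $2^{-j}\ge\sqrt\varepsilon$ with integer $j\ge2$. It has at least $\frac15\ln(1/\varepsilon)$ elements. For a frequency $1\le\omega\le K/24$, define
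$$P(\xi)=\tfrac12\|\xi\|^2+\frac A{\omega^2}\sum_{d\in\mathcal D}d^2\chi\Big(\frac{\xi_1}d\Big)\sin\frac{\omega(\xi_1+\xi_2)}d.$$
The summands have disjoint supports and vanish near the origin. We can thus fix an absolute constant $A\in(0,1/16]$ such that $I/2\preceq\nabla^2P\preceq3I/2$. Set
$$h(x)=P(x_1,4\sqrt\omega\,x_2),\qquad f_{1,2}=1+h\pm\tfrac{\sqrt K}2x_2,\qquad x_0=(1/2,0).$$
With $c(y)=\|y\|^2/2$, we have $w=f$, $x^*=0$, and
$$V=2h+h^2+Kx_2^2/4,\qquad V_0=17/64.$$
We may take $L=\gamma=1$. On $\mathcal S_0$, we have $0\le h\le1/8$ and $\sqrt K|x_2|/2<1$, so the weights are positive. Also $\|\nabla h\|^2\le48\omega h\le6\omega$, which gives $J_{\max}^2\le12\omega+K/2\le K$. The instance is therefore $K$-smooth. Note that $\|\nabla^2f_i\|\le24\omega\le K$.

For $d\in\mathcal D$, call $\{5d/4\le x_1\le7d/4\}$ a *band*. Suppose that the robot is in this band and holds $w(z)$. Let $\alpha=w_1(z)+w_2(z)\in[2,9/4]$, and use the variables
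$$X=\omega x_1/d,\qquad Y=4\omega^{3/2}x_2/d,\qquad \varphi=X+Y,\qquad s=\alpha\omega t.$$
Then, with $\mu=K/(64\omega^3)$,
$$h=\frac{d^2}{\omega^2}\Big(\frac{X^2+Y^2}2+A\sin\varphi\Big),\qquad \frac{Kx_2^2}4=\mu d^2Y^2.\tag{8}$$
Writing primes for $d/ds$, the dynamics become
$$X'=-\frac{X+A\cos\varphi}\omega\in[-2,-1],\qquad v:=Y'=-16(Y+U+A\cos\varphi),\tag{9}$$
where the constant $U$ depends on the held answer. We call the motion *settled* when $|v|\le8A$.

**Lemma 4.2: (Forced Oscillation):** While one answer is held within a band, the following statements hold, with lengths measured in $s$.

(a) If $|v|\ge8A$, then $-21|v|\le|v|'\le-11|v|$. Hence settled motion stays settled.

(b) Every settled interval of length $8\pi$ contains times $s_1<s_2$ with $|Y(s_2)|\ge|Y(s_1)|+A/2$.

(c) Every interval of length $8\pi+1$ contains a time at which $|Y|\ge a_0(1+|v|)$, where $a_0>0$ is absolute.

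*Proof:* Differentiating (9) gives $v'=-16v+16A(X'+v)\sin\varphi$. When $|v|\ge8A$, the last term has magnitude at most $32A+|v|\le5|v|$. This proves (a).

In settled motion, $\varphi'\le-1/2$ and $|Y+U+A\cos\varphi|\le A/2$. In each half of the interval, $Y+U$ therefore takes a value at least $A/2$ and a value at most $-A/2$. Choose $s_1$ in the first half with $Y=-U$, and $s_2$ in the second with $|Y|\ge|U|+A/2$. This proves (b).

For (c), let the interval start at $0$. If the motion is settled at $s=1$, use (b). Otherwise, $v$ has constant sign on $[0,1]$, and by (a) we have $\min|v|\ge\max\{8A,e^{-21}\max|v|\}$ there. At one endpoint of $[0,1]$, we must have $|Y|\ge\frac12\min|v|$. ∎

*Proof of Proposition 4.1:* Take a constant $T\ge8\pi+1$, specified below. In each case $\omega$ grows with $K$, so we may assume $4T\le\omega\le K/24$. In the $X$-range of each band, which has length $\omega/2$, mark $\lfloor\omega/(4T)\rfloor$ consecutive *cells* of length $2T$. There are at least $\omega/(8T)$ cells per band, and at least
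$$\frac{\omega\ln(1/\varepsilon)}{40T}\tag{10}$$
in total.

Since $V\ge x_1^2/2$, we have $x_1<\sqrt\varepsilon$ at time $T_\varepsilon$. By (9), each cell is crossed exactly once before then. Call a cell *free* if no update occurs in the interior of its crossing interval. Crossing a free cell takes $s$-time at least $T$, and $N(\varepsilon)$ is at least the number of cells that are not free. Below, $\lambda>0$ is a sufficiently small constant.

*Guarantee (G3).* Take $T=8\pi+1$ and $\omega=\lambda K^{1/3}$, so that $\mu=1/(64\lambda^3)$. In a free cell of the band $d=1/4$, Lemma 4.2(c) and (8) give a time with $V\ge\mu a_0^2/16>V_0$. Hence that band has no free cell, and $N(\varepsilon)\ge\omega/(8T)$.

*Guarantee (G1).* Take $T=8\pi+1$ and $\omega=\lambda K^{2/3}$. In a band, $\|\dot x\|\le5d(1+|v|)$ and
$$\partial_2F=\frac{8(1+h)d}{\sqrt\omega}(Y+A\cos\varphi)+\frac{dY}{8\lambda^{3/2}}.$$
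At the time provided by Lemma 4.2(c),
$$\|\nabla F\|\ge d\Big(\frac{a_0(1+|v|)}{8\lambda^{3/2}}-1\Big)>\frac{\|\dot x\|}\theta.$$
This contradicts (2). Thus no cell is free, and (10) gives the bound.

*Guarantee (G2).* Here some cells may be free, because a decaying transient can mask the ripple. We show that each free cell uses up a large share of the total decrease of $\ln V$.

Take $T=T_0+1+8\pi$ with $T_0\ge1$, and $\omega=\lambda K^{1/2}$. Then $\mu\omega=1/(64\lambda^2)$ is large. Differentiating $V$ using (8) gives
$$V'/d^2=\tilde\mu Yv+R,\qquad 2\mu\le\tilde\mu\le3\mu,\qquad |R|\le9(1+|v|)/\omega,\tag{11}$$
where $\tilde\mu=2\mu+2(1+h)/\omega^2$.

By Lemma 4.2(b), a settled interval of length $8\pi$ contains a time with $2Yv\ge A^2/(32\pi)$. At that time (11) gives $V'>0$, which is forbidden. Therefore, measuring $s$ from the entry into a free cell, $|v|>8A$ on $[0,T_0+1]$. On this interval, $|R|\le\mu A|v|$ for small $\lambda$.

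Put $y=-Y\operatorname{sign}v$, so that $y'=-|v|$ and $Yv=-y|v|$. The condition $V'(T_0+1)\le0$ forces $y(T_0+1)\ge-A/2$. Hence, on $[0,T_0]$,
$$y\ge7A,\qquad \mu y|v|\le-V'/d^2\le4\mu y|v|.\tag{12}$$
For $s\in[0,1]$, Lemma 4.2(a), (12) and (G2) now yield
$$-V'(s)\ge\tfrac14e^{11(T_0-1)}\big(-V'(T_0)\big)\ge\frac B\omega V(T_0),\qquad B=\tfrac\theta5e^{11(T_0-1)}.$$
Thus $V(0)\ge(1+B/\omega)V(T_0)$.

Fix $T_0$ so that $B\ge160T$, and let $K$ be large enough that $\omega\ge B$. Each free cell then lowers $\ln V$ by at least $80T/\omega$. The total decrease up to $T_\varepsilon$ is $\ln(1/\varepsilon)$, so at most $\omega\ln(1/\varepsilon)/(80T)$ cells are free. By (10), at least that many are not. ∎

## V. Matching Policies when the Cost is Smooth

We now show that none of the bounds in (7) can be raised. The policies hold the answer that the human would give at the *end* of each interval.

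Fix a $K$-smooth instance and put $\ell=\gamma K\ge LJ_{\max}^2$. A *consistent step* from $x\in\mathcal S_0\setminus\{x^*\}$ is a pair $(\tau,z)$ with $\tau>0$ and $z\in\mathcal S_0$, such that the gradient flow of $F_z$ started at $x$ is at $z$ at time $\tau$. For such a step, $\nabla F(z)\ne0$. Otherwise $z=x^*$ would be an equilibrium of the flow, and uniqueness of solutions would give $x=z$.

We use Browder's theorem [14]: if $\mathcal S\subset\mathbb R^n$ is nonempty, compact and convex, and $\Phi:[\tau_1,\tau_2]\times\mathcal S\to\mathcal S$ is continuous, then $\{(\tau,z):\Phi(\tau,z)=z\}$ has a connected subset meeting both $\tau=\tau_1$ and $\tau=\tau_2$.

**Lemma 5.1: (Existence of Consistent Steps):** For $0<\tau_1<\tau_2$, there is a connected set of consistent steps from $x$ whose durations fill $[\tau_1,\tau_2]$.

*Proof:* Let $y(\tau,z)$ be the endpoint of the flow of $F_z$ from $x$. It exists because the speed is nonincreasing, and it is continuous in $(\tau,z)$. Apply Browder's theorem to its projection onto $\mathcal S_0$.

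Suppose that $y\notin\mathcal S_0$ at a fixed point. Then $F(z)=F(x_0)$, and $y-z$ is a positive multiple of $\nabla F(z)\neq0$. By convexity, $F_z(y)>F(x_0)\ge F_z(x)$, which is impossible along the flow. Hence $y=z$. ∎

For a consistent step with trajectory $x(t)$, write
$$g=\|\nabla F(x)\|,\quad g_+=\|\nabla F(z)\|,\quad \delta=g^2-g_+^2,\quad \eta=\delta/g_+^2,\quad \Lambda=\ell\tau.$$
Let $D=F-F_z$ and $e(t)=\nabla F(x(t))+\dot x(t)=\nabla D(x(t))$. The next result bounds the error along the whole step by the drop $\delta$ in the squared gradient norm.

**Lemma 5.2: (Error Along a Consistent Step):**

(a) $F(x)-F(z)\ge\tau g_+^2$ and $\eta\ge\Lambda/K$.

(b) Whenever $x(t)\in\mathcal S_0$,
$$D(x(t))\le\tau\delta(1+\ell t),\qquad \|e\|^2\le2\Lambda\delta(1+\ell t),\qquad \|e\|\le\Lambda\|\dot x\|.$$

(c) If $\Lambda\eta\le\sigma^2/4$, then $\dot V\le-(1-\sigma)g_+^2$ whenever $x(t)\in\mathcal S_0$ and $t<\tau$.

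*Proof:* Let $u=-\dot x$, with mean $\bar u=(x-z)/\tau$. By Lemma 2.1, $\|u\|\ge g_+$ and $\|\bar u\|\ge g_+$. Using $F_z\le F$ and strong convexity,
$$\tau\|\bar u\|^2\le\int_0^\tau\|u\|^2dt\le F(x)-F(z)\le\tau g\|\bar u\|-\tfrac{\gamma\tau^2}2\|\bar u\|^2.\tag{13}$$
Thus $g\ge(1+\gamma\tau/2)\|\bar u\|$, and (a) follows.

We also obtain $\int_0^\tau\|u\|^2\le\tau g^2$. Hence $\int_0^\tau(\|u\|^2-g_+^2)$ and $\int_0^\tau\|u-\bar u\|^2$ are both at most $\tau\delta$. Let $q=x-t\bar u\in\mathcal S_0$. Monotonicity of the speed and the Cauchy–Schwarz inequality give
$$t\big(\|u(t)\|^2-g_+^2\big)\le\tau\delta,\qquad \|x(t)-q\|^2\le t\tau\delta.\tag{14}$$

Put $\lambda=1-t/\tau$. By (4), and by convexity together with (13),
$$F_z(q)-F(z)\ge\tfrac\tau2g_+^2+(\lambda-\tfrac12)\tau\|\bar u\|^2,\qquad F(q)-F(z)\le\lambda\tau g\|\bar u\|.$$
Subtracting, we find
$$D(q)\le\tau\|\bar u\|(g-\|\bar u\|)+\tfrac\tau2(\|\bar u\|^2-g_+^2)\le\tau\delta/2.$$
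Since $c$ is convex with $L$-Lipschitz gradient, $D(y)\ge\|w(y)-w(z)\|^2/(2L)$ for all $y$ [15, Theorem 2.1.5]. Hence $\|\nabla D\|^2\le2\ell D$ on $\mathcal S_0$, and $\sqrt D$ is $\sqrt{\ell/2}$-Lipschitz there. With (14),
$$\sqrt{D(x(t))}\le\sqrt{\tau\delta/2}\,\big(1+\sqrt{\ell t}\big).$$
This gives the first two bounds in (b). The third follows from $\|e\|\le\ell\|x(t)-z\|\le\Lambda\|u(t)\|$.

For (c), suppose first that $\ell t\le1$. Then (b) gives $\|e\|\le\sigma g_+\le\sigma\|u\|$, so (3) applies.

If $\ell t>1$, let $\hat u$ and $Q$ be the means of $u$ and $\|u\|^2$ over $[t,\tau]$. Then $Q\ge\max\{g_+^2,\|\hat u\|^2\}$. Convexity of $F_z$ and of $F\ge F_z$ gives $u(t)^T\hat u\ge Q$ and $\nabla F(x(t))^T\hat u\ge Q$. Consequently,
$$\|u(t)-\hat u\|^2\le\|u(t)\|^2-g_+^2\le\tau\delta/t.$$
Also $u(t)^T(u(t)-\hat u)\ge0$, because the speed is nonincreasing. Since $\|e\|^2\le4\Lambda\delta\ell t$,
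$$-\dot V=\nabla F^T\hat u+(u+e)^T(u-\hat u)\ge g_+^2-2\Lambda\delta\ge(1-\sigma)g_+^2.\qquad∎$$

A step can thus be lengthened until the gradient norm has dropped appreciably. Balancing its duration against this drop produces the three exponents.

**Proposition 5.3: (Three Upper Bounds):** On every $K$-smooth instance, for every $\varepsilon\in(0,1/2]$ and each guarantee, there is a hold policy satisfying that guarantee whose $N(\varepsilon)$ is at most a constant times the corresponding expression in (7). Its interexecution times are at least $\sigma/\ell$.

*Proof:* Let $\Delta=F(x_0)-F(x)$ at the start of a step. For (G1), (G2) and (G3), respectively, define
$$\Psi=\frac{2\Lambda(1+\Lambda)\eta}{\sigma^2},\qquad \Psi=\frac{4\Lambda\eta}{\sigma^2},\qquad \Psi=\frac{2\tau\delta(1+\Lambda)}\Delta.$$

*Admissible steps.* A consistent step with $\Lambda=\sigma$ satisfies (3) by Lemma 5.2(b), and hence all three guarantees. A consistent step with $\Lambda\ge\sigma$ and $\Psi\le1$ satisfies the relevant guarantee, for the following reasons.

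- For (G1), Lemma 5.2(b) gives (3).
- For (G2), we have $\eta\le\sigma/4$. Lemma 5.2(c) gives $\dot V\le-\theta g^2\le-2\theta\gamma V(x)$, and $V(x)\ge V(x(t))$.
- For (G3), Lemma 5.2(b) gives $F(x(t))\le F_z(x)+\Delta/2<F(x_0)$.

These estimates hold whenever $x(t)\in\mathcal S_0$. They give either $\dot V<0$ or $V<V_0$, so the trajectory cannot leave $\mathcal S_0$.

*The policy.* Begin with a consistent step with $\Lambda=\sigma$, after which $\Delta>0$. At each later state, Lemma 5.2(a) and $\delta=g^2\eta/(1+\eta)$ show that $\Psi>1$ for all consistent steps of some large duration $\tau_2$. Apply Lemma 5.1 with $\tau_1=\sigma/\ell$, and pick a step of duration $\tau_1$ in the connected set. If it has $\Psi\ge1$, use it. Otherwise, by continuity, the set contains a step with $\Psi=1$, and we use that one.

Every step after the first is thus admissible and has $\Lambda\ge\sigma$ and $\Psi\ge1$.

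*Counting.* Consider $r=\ell\Delta/g^2$, and let $r_+$ be its value after the step. Lemma 5.2(a) and $V\le g^2/(2\gamma)$ give
$$r_+\ge r(1+\eta)+\Lambda,\qquad V(x)\le KV_0/(2r).\tag{15}$$
In particular, $r\ge\sigma$ after the first step. In the three cases, $\Psi\ge1$ and $\Lambda\ge\sigma$ imply, respectively,
$$\Lambda^2\eta\gtrsim1,\qquad \Lambda\eta\gtrsim1,\qquad \Lambda^2\eta\gtrsim r.\tag{16}$$
Let $p=2/3,\,1/2,\,1/3$, respectively. The arithmetic–geometric mean inequality gives $r_+-r\ge r\eta+\Lambda\gtrsim r^{1-p}$. Since $r\ge\sigma$, each step increases $r^p$ by at least a positive constant. Hence $r\ge K$ after $O(K^p)$ steps.

For (G1) and (G2), substituting $\Lambda\le K\eta$ in (16) gives $\eta\gtrsim K^{-p}$. By (15), another $O(K^p\ln(1/\varepsilon))$ steps give $r\ge K/\varepsilon$, and so $V\le\varepsilon V_0$.

For (G3), the same substitution gives $\eta\gtrsim(r/K^2)^{1/3}$. Raising $r$ from $2^iK$ to $2^{i+1}K$ therefore takes $O(1+2^{-i/3}K^{1/3})$ steps. Summing over $i\le\log_2K$, we reach $r\ge K^2$ in $O(K^{1/3})$ steps.

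From then on, hold $w(x^*)$. The state converges to $x^*$, and its distance to $x^*$ is nonincreasing, hence at most $g/\gamma$. While it is in $\mathcal S_0$,
$$F(x(t))\le F_{x^*}(x(t))+\tfrac\ell2\|x(t)-x^*\|^2\le F(x)+\frac{K^2\Delta}{2r}<F(x_0).$$
It therefore never leaves $\mathcal S_0$. ∎

Combining Propositions 3.1, 3.2, 4.1 and 5.3 gives the announced characterization.

**Corollary 5.4: (Optimal Numbers of Updates):** Let $\varepsilon\in(0,1/16]$, and let $\bar\kappa$ and $K$ be sufficiently large. Consider the least $N(\varepsilon)$ over hold policies satisfying a given guarantee. Under (G1), its supremum over instances with $\kappa\le\bar\kappa$ is $\Theta(\bar\kappa\ln(1/\varepsilon))$. Its supremum over $K$-smooth instances is $\Theta(K^{2/3}\ln(1/\varepsilon))$ under (G1), $\Theta(K^{1/2}\ln(1/\varepsilon))$ under (G2), and $\Theta(K^{1/3})$ under (G3).

## VI. Conclusions

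Measured by its own constants and its own dissipation inequality, the trigger of [1] can be improved in the worst case by at most a constant factor, even with full knowledge of the human. When the cost is smooth in outcome space, such knowledge lowers the exponent to exactly $2/3$. Weakening the guarantee lowers it further, to $1/2$ and $1/3$.

The policies of Section V establish sharpness, but they use knowledge of $c$. We have not determined the optimal orders in the smooth case for triggers, which only hear about the current outcome. The optimal orders for (G2) and (G3) in terms of $\kappa$ alone also remain open.
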